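# Generalized equivalent cost functionals and stochastic linear quadratic problems without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon stochastic linear quadratic (LQ) problems with bounded random coefficients in the filtration of a one-dimensional Brownian motion. No sign or convexity condition is imposed. We enlarge the family of matrix processes in Yu's equivalent cost functional method, and obtain necessary and sufficient conditions at each individual initial state. The infimum is finite if and only if a linear matrix inequality has a solution on the reachable subspaces. It is attained if and only if, in addition, a second inequality in twice the dimension has a solution satisfying an initial condition. A solution of the first inequality may give only a minorant of the cost. We prove that the cost is equivalent to one with nonnegative, possibly measure-valued, weights exactly when it is lower semicontinuous under modifications of the control on rare events. This property fails in a scalar example that is uniquely solvable at every initial state.

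**Mathematics Subject Classification.** 93E20, 49N10, 60H10.

**Keywords and phrases.** Stochastic LQ problem, equivalent cost functional, stochastic Hamiltonian system, linear matrix inequality, strict local martingale.

## 1. Introduction

A stochastic LQ problem asks for the minimum of a quadratic cost along a linear controlled stochastic differential equation. When the control enters the diffusion, a minimum may exist even though the control weight is negative; see Chen, Li and Zhou [1]. For indefinite weights one has to decide whether the infimum is finite, whether it is attained, and whether the minimizer is unique. We consider these questions on a finite horizon, for bounded coefficients adapted to a one-dimensional Brownian motion.

Yu [15] approached them by applying Itô's formula to a quadratic form in the state. This changes the weights while changing the cost only by a constant. His main result, Theorem 4.8, assumes that some bounded matrix process with bounded drift and diffusion makes the weights nonnegative and the control weight uniformly positive. It concludes that the stochastic Hamiltonian system has a unique solution, which gives the unique optimal pair. Related sufficient conditions are due to Huang and Yu [7], Du [6], and Li, Wu and Yu [8]. We borrow the word *compensator* from [8].

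Sun, Xiong and Yong [12] reached the same conclusion, and solved the stochastic Riccati equation, under uniform convexity of the cost; see [5] for jumps. They also asked when a compensator exists and whether it is necessary for solvability. Without uniform convexity, Sun, Li and Yong [11] characterized finiteness and solvability for deterministic coefficients through limits of regularized problems.

The closest work to ours is that of Zhang, Yang and Meng [16]. They allow random coefficients and assume that the conditional value is at least $-c_0|\zeta|^2$, with one constant $c_0$, at every stopping time and every square-integrable state $\zeta$. They obtain a bounded solution of a Riccati equation containing a nonnegative matrix measure, together with an exact cost identity. Their hypothesis is stronger than finiteness of the infimum, and even unique solvability at every initial state does not imply it.

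We assume neither uniform convexity nor such a lower bound. Our results are as follows.

First, the infimum at a given initial state is finite if and only if a generalized compensator exists (Theorem 4.4). This process is defined on the random subspaces that the state can reach, and it may be unbounded below.

Second, we replace the hypothesis of [15, Theorem 4.8] by a necessary and sufficient one (Theorems 4.6 and 4.7). Existence of an optimal pair is equivalent to the feasibility of two matrix inequalities. Uniqueness is decided by a homogeneous linear condition on the pairs starting from zero.

Third, the cost identity of [15, 16] acquires an extra nonnegative term, caused by a strict local martingale. This term can be removed exactly when the cost has a Fatou property (Theorem 4.10). Example 4.12 is uniquely solvable at every initial state, yet at nonzero states it has no equivalent cost functional with nonnegative weights. Thus a compensator is necessary for solvability if it is only required to produce a minorant, and is not necessary if it must produce an equivalent cost.

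Several ideas come from earlier work. Dissipation inequalities go back to Willems [14], and their bounded variation form for deterministic singular problems is in Clements and Anderson [2]. The submartingale analysis of the value matrix follows Tang [13] and [16], and the regularization is that of [11]. Theorem 4.6 combines the control formulation of forward-backward equations of Ma and Yong [10] with the duality argument of Lions [9]. The term *Fatou property* is taken from the theory of risk measures [3].

Section 2 formulates the problem, and Section 3 contains preliminary results. Section 4 develops the generalized method and ends with two examples. Section 5 concludes.

## 2. Notations and problem formulation

Let $W$ be a one-dimensional Brownian motion on $[0,T]$, and let $\mathbb F=\{\mathcal F_t\}$ be its augmented filtration. Then $\mathcal F_0$ is trivial, and every local martingale is a constant plus a stochastic integral with respect to $W$. We write $\mathcal S^n$ for the symmetric $n\times n$ matrices and $\top$ for transposition. A process is of class (D) if its values at stopping times are uniformly integrable. The letter $c$ denotes constants that may change from line to line.

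The admissible controls form the space $\mathcal U=L^2_{\mathbb F}(0,T;\mathbb R^m)$, with norm $\|\cdot\|$. For $a\in\mathbb R^n$ and $u\in\mathcal U$, the state and the cost are

$$
dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(0)=a, \tag{2.1}
$$

$$
J(a;u)=\frac12\,\mathbb E\Big[\int_0^T\ell\,dt+\langle Qx(T),x(T)\rangle\Big],\qquad
\ell=\langle Rx,x\rangle+2\langle Su,x\rangle+\langle Nu,u\rangle .
$$

Throughout, $A,B,C,D,R,S,N$ are bounded and progressively measurable, $Q$ is bounded and $\mathcal F_T$-measurable, and $R,N,Q$ are symmetric. We use the standard estimate

$$
\mathbb E\sup_t|x(t)|^2\le c\,(|a|^2+\|u\|^2). \tag{2.2}
$$

We call $(x,u)$ an admissible pair from $a$. Put $V(a)=\inf_u J(a;u)$. The problem is *well-posed at $a$* if $V(a)>-\infty$. The Hamiltonian system consists of (2.1) and

$$
\begin{cases}
-dy=(Rx+A^\top y+C^\top z+Su)\,dt-z\,dW,\\
S^\top x+B^\top y+D^\top z+Nu=0,\qquad y(T)=Qx(T).
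\end{cases} \tag{2.3}
$$

Its solutions are required to be adapted and square-integrable.

Following [15, Definition 4.1], two cost functionals $J$ and $\tilde J$ on $\mathcal U$ are *equivalent* if $J(u)<J(u')$ holds exactly when $\tilde J(u)<\tilde J(u')$. Yu's class $\Theta$ consists of the bounded $\mathcal S^n$-valued Itô processes $K$ with bounded drift and diffusion. For $K\in\Theta$, Itô's formula writes $J-\frac12\langle K(0)a,a\rangle$ as another LQ cost. The Hamiltonian systems of these costs differ by invertible changes of variables [15, Lemma 4.7], so it suffices to consider (2.1), (2.3).

## 3. Preliminary results

Call $(x,u,y,z)$ a *trajectory* if $u$ and $z$ are adapted and square-integrable, and $(x,y)$ solves the two differential equations in (2.1), (2.3) from some deterministic initial value. Its *residuals* are

$$
\rho=S^\top x+B^\top y+D^\top z+Nu,\qquad \eta=y(T)-Qx(T).
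$$

By the theory of linear backward equations, there is exactly one trajectory with prescribed $x(0)$, $u$ and $\eta\in L^2(\mathcal F_T;\mathbb R^n)$.

**Lemma 3.1.** *(i) For two trajectories, the quantity*

$$
\langle y(0),x'(0)\rangle+\mathbb E\int_0^T\langle\rho,u'\rangle\,dt-\mathbb E\langle\eta,x'(T)\rangle \tag{3.1}
$$

*is unchanged when they are interchanged.*

*(ii) If $V(a)>-\infty$, then $J(0;\cdot)\ge0$ and the problem is well-posed at every point of $\mathbb Ra$.*

*(iii) A pair $(x,u)$ is optimal if and only if it extends to a solution of the Hamiltonian system and $J(0;\cdot)\ge0$. The optimal controls are then the controls $u+w$ with $J(0;w)=0$.*

*Proof.* Itô's formula for $\langle y,x'\rangle$ identifies (3.1) with the symmetric bilinear form of $2J$, evaluated at $(x,u)$ and $(x',u')$. This proves (i). Taking $\eta=0$ gives

$$
J(a;u+w)=J(a;u)+\mathbb E\int_0^T\langle\rho,w\rangle\,dt+J(0;w).
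$$

Replacing $w$ by its real multiples yields (iii) and the first assertion of (ii). The second follows from $V(0)=0$ and $V(\lambda a)=\lambda^2V(a)$ for $\lambda\ne0$. □

We need the following result on uniformly convex problems.

**Lemma 3.2** (Sun, Xiong and Yong [12, Sections 5 and 6]). *Suppose that $J(0;u)\ge\delta\|u\|^2$ for some $\delta>0$ and all $u$. There is a bounded, continuous, adapted $\mathcal S^n$-valued process $K$, with $K(T)=Q$, having the following property. For every stopping time $\tau\le T$ and every $\zeta\in L^2(\mathcal F_\tau;\mathbb R^n)$, each admissible pair starting from $x(\tau)=\zeta$ satisfies*

$$
\mathbb E\Big[\int_\tau^T\ell\,dt+\langle Qx(T),x(T)\rangle\,\Big|\,\mathcal F_\tau\Big]\ge\langle K(\tau)\zeta,\zeta\rangle ,
$$

*and some such pair gives equality.*

We next describe the states that can be reached from a linear subspace $\mathcal X\subset\mathbb R^n$. The cases of interest are $\mathbb Ra$, $\{0\}$ and $\mathbb R^n$.

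Let $\Phi$ be the invertible solution of $d\Phi=A\Phi\,dt+C\Phi\,dW$, $\Phi(0)=I$. Set $\xi=\Phi^{-1}x$ and

$$
\hat B=\Phi^{-1}(B-CD),\quad \hat D=\Phi^{-1}D,\quad \hat R=\Phi^\top R\Phi,\quad \hat S=\Phi^\top S,\quad \hat Q=\Phi(T)^\top Q\Phi(T).
$$

Then $d\xi=\hat Bu\,dt+\hat Du\,dW$. Define

$$
H(t)=\int_0^t\hat B\,dr+\int_0^t\hat D\,dW,\qquad
\mathcal R(t)=\mathcal X+\sum_{r\le t}\operatorname{Ran}H(r),
$$

and let $\Pi(t)$ be the orthogonal projection onto $\mathcal R(t)$.

Since $H$ is continuous, $\mathcal R(t)$ is the range of $\Pi(0)+\int_0^tHH^\top dr$, so $\Pi$ is adapted. The spaces $\mathcal R(t)$ increase, and for $t>0$ we have $\mathcal R(r)=\mathcal R(t)$ for all $r<t$ close enough to $t$.

Let $\mathbb D=\{iT2^{-k}:k\ge0,\ 0\le i<2^k\}$. For $s\in\mathbb D$, put

$$
E_s=\{t\in(s,T]:\Pi(t)=\Pi(s)\}=(s,\theta_s].
$$

Here $\theta_s$ is a stopping time, because $\{\theta_s\ge t\}=\{\Pi(t)=\Pi(s)\}$ for $t>s$. For each $s\in\mathbb D$, the intervals $E_r$ with $r\in\mathbb D$, $r\ge s$, cover $(s,T]$.

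Let $G_k$ be the union of the sets $E_s\cap(s,s']$ over consecutive points $s<s'$ of the grid of mesh $T2^{-k}$. These predictable sets increase to $(0,T]\times\Omega$. Denote by $\mathcal U_k$ the space of controls vanishing outside $G_k$.

Finally, call $(a,u)$ a *test datum* if $a$ is a rational combination of a fixed basis of $\mathcal X$ and $u$ is a deterministic left-continuous step function with rational values and break points in $\mathbb D$. The test data form a countable vector space over $\mathbb Q$.

**Lemma 3.3.** *Let $a\in\mathcal X$. The following statements hold almost surely.*

*(i) If $u\in\mathcal U_k$ and $s<s'$ are consecutive points of the $k$-th grid, then $\xi(t)\in\mathcal R(s)$ for $t\in[s,s']$.*

*(ii) If $u\in\mathcal U$, then $\xi(t)\in\mathcal R(t)$ for all $t$.*

*(iii) For every $t\in(0,T]$, the vectors $(\xi(t),u(t))$ arising from test data are dense in $\mathcal R(t)\times\mathbb R^m$. For $s\in\mathbb D$, the vectors $\xi(s)$ arising from test data with $u=0$ on $(s,T]$ span $\mathcal R(s)$.*

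*Proof.* The continuous semimartingale $(I-\Pi(s))H$, considered on $[s,T]$, vanishes on $[s,\theta_s]$. Hence $(I-\Pi(s))\hat B=0$ and $(I-\Pi(s))\hat D=0$ almost everywhere on $E_s$. For $u\in\mathcal U_k$, the process $(I-\Pi(s))\xi$ is therefore constant on $[s,s']$. Induction along the grid proves (i). Since $u1_{G_k}\to u$ in $\mathcal U$, statement (ii) follows from (i) and (2.2).

For (iii), the test datum $(0,e_i1_{(0,r]})$ gives $(\xi(t),u(t))=(H(r)e_i,0)$ when $r<t$. By continuity of $H$, these vectors and those arising from the data $(a,0)$ span $\mathcal R(t)\times\{0\}$. This also proves the last assertion. Constant controls supply the remaining $m$ directions, and a spanning $\mathbb Q$-vector space is dense. □

## 4. Generalized equivalent cost functional method

### 4.1. A larger family of cost functionals

Let $\Theta(\mathcal X)$ be the set of adapted $\mathcal S^n$-valued processes $P=\Pi P\Pi$ such that, for every $s\in\mathbb D$,

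$$
P_s(t):=\Pi(s)P(t)\Pi(s),\qquad t\in[s,T],
$$

is a càdlàg semimartingale. Write $dP_s=d\Gamma_s+\Lambda_s\,dW$, where $\Gamma_s$ has finite variation. This decomposition is unique, since local martingales are continuous.

For $s\le r$, uniqueness gives $d\Gamma_s=\Pi(s)\,d\Gamma_r\,\Pi(s)$ and $\Lambda_s=\Pi(s)\Lambda_r\Pi(s)$ on $(r,T]$. We can therefore define $d\Gamma=d\Gamma_s$ and $\Lambda=\Lambda_s$ on $E_s$ consistently. Moreover,

$$
d\Gamma_s=\Pi(s)\,d\Gamma\,\Pi(s)\quad\text{on every }E_r\text{ with }r\ge s. \tag{4.1}
$$

The transformed weights are

$$
S^P=\Pi\hat S+P\hat B+\Lambda\hat D,\qquad N^P=N+\hat D^\top P\hat D,
$$

$$
M^P(dt)=\begin{pmatrix}d\Gamma+\Pi\hat R\Pi\,dt&S^P\,dt\\ (S^P)^\top dt&N^P\,dt\end{pmatrix}.
$$

The matrix measure $M^P$ is finite on each $E_s$. We write $M^P[\xi,u]$ for the scalar measure obtained by evaluating its quadratic form at $(\xi(t),u(t))$.

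For an admissible pair from $a\in\mathcal X$, put

$$
Y^P(t)=\langle P(t)\xi(t),\xi(t)\rangle+\int_0^t\ell\,dr .
$$

By Lemma 3.3, $P$ may be replaced here by $P_s$ on $[s,\theta_s]$. Itô's formula then gives

$$
dY^P=M^P[\xi,u]+\big(\langle\Lambda\xi,\xi\rangle+2\langle P\xi,\hat Du\rangle\big)\,dW\quad\text{on }E_s. \tag{4.2}
$$

In particular, if $Y^P$ is a semimartingale on $[0,T]$, its finite variation part is given by $M^P[\xi,u]$ on every $E_s$.

**Definition 4.1.** A process $P\in\Theta(\mathcal X)$ is a *compensator on $\mathcal X$* if, almost surely:

1. $P(T)=\Pi(T)\hat Q\Pi(T)$;
2. $\langle P(t)v,v\rangle\le c_P|\Phi(t)v|^2$ for all $t$ and all $v\in\mathcal R(t)$, with a deterministic constant $c_P$;
3. $M^P\ge0$ on every $E_s$.

No lower bound on $P$ is required. The nonnegative measure $M^P$ may have infinite total mass.

**Remark 4.2.** For $\mathcal X=\mathbb R^n$ we have $\Pi=I$, and $P$ is an ordinary semimartingale. Suppose that $K\in\Theta$ makes Yu's transformed weights nonnegative. Set $P=\Phi^\top K\Phi$ on $[0,T)$ and $P(T)=\hat Q$. Then $P$ is a compensator, and Yu's terminal weight appears as the atom of $M^P$ at $T$.

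**Lemma 4.3.** *Let $P$ be a compensator on $\mathcal X$, and let $a\in\mathcal X$ and $u\in\mathcal U$. Then $Y^P$ is a càdlàg submartingale, and*

$$
J(a;u)=\tfrac12\langle P(0)a,a\rangle+J^P(a;u)+\Delta^P(a;u), \tag{4.3}
$$

*where*

$$
J^P(a;u)=\frac12\,\mathbb E\int_{(0,T]}M^P[\xi,u]\ge0,\qquad \Delta^P(a;u)\ge0.
$$

*Moreover, $\Delta^P(a;u)=0$ if and only if the negative part of $\langle P\xi,\xi\rangle$ is of class (D).*

*Proof.* By Definition 4.1, $\mathbb EY^P(T)=2J(a;u)$ and

$$
\sup_tY^P(t)\le c\Big(\sup_t|x(t)|^2+\int_0^T|u|^2dt\Big)\in L^1. \tag{4.4}
$$

We shall use the fact that a local martingale starting at zero and bounded above by an integrable random variable is a submartingale. This follows from Fatou's lemma.

*Step 1. Controls in $\mathcal U_k$.* Let $s<s'$ be consecutive grid points. By Lemma 3.3(i), $P$ may be replaced by $P_s$ on all of $[s,s']$. Thus $Y^P$ is a semimartingale.

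On $E_s\cap(s,s']$ its finite variation part is $M^P[\xi,u]$. On the rest of $(s,s']$ the control vanishes, and this part is $\langle(d\Gamma_s+\hat R\,dt)\xi,\xi\rangle$. By (4.1), the latter equals $M^P[\xi,0]$. Hence

$$
Y^P=Y^P(0)+L+U, \tag{4.5}
$$

where $L$ is a local martingale, $U$ is nondecreasing, and both start at zero. Since $L\le Y^P-Y^P(0)$, the bound (4.4) shows that $L$ is a submartingale. Then $U(T)$ is integrable, and $Y^P$ is a submartingale.

*Step 2. General controls.* Let $u_k=u1_{G_k}$, with corresponding processes $x_k,\xi_k,Y_k$. The form

$$
q_t(v)=c_P|\Phi(t)v|^2-\langle P(t)v,v\rangle
$$

is nonnegative on $\mathcal R(t)$. Apply Step 1 and the maximal inequality for submartingales to the control $u_k-u_l$ and the initial state $0$. Together with (2.2), this gives

$$
\mathbb P\Big(\sup_tq_t\big(\xi_k(t)-\xi_l(t)\big)\ge\lambda\Big)\le\frac c\lambda\|u_k-u_l\|^2 ,\qquad\lambda>0.
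$$

Because $q_t^{1/2}$ is a seminorm, the càdlàg processes $q_t(\xi_k(t))^{1/2}$ form a Cauchy sequence for uniform convergence in probability.

Choose a subsequence along which these processes and the $\xi_k$ converge uniformly almost surely, and along which $\sum_k\|u_k-u\|<\infty$. The limit is $q_t(\xi(t))^{1/2}$. Hence $Y^P$ is càdlàg and $Y_k\to Y^P$ pointwise. By (2.2) and (4.4), the $Y_k$ have a common integrable upper bound. The conditional Fatou lemma gives, for $r\le t$,

$$
Y^P(r)\le\limsup_k\mathbb E[Y_k(t)\mid\mathcal F_r]\le\mathbb E[Y^P(t)\mid\mathcal F_r].
$$

Taking $r=0$ and using (4.4) shows integrability. Thus $Y^P$ is a submartingale.

*Step 3. The identity.* The Doob–Meyer decomposition of $Y^P$ has the form (4.5). By (4.2), $dU=M^P[\xi,u]$ on the intervals $E_s$, which cover $(0,T]$. As in Step 1, $L$ is a submartingale and $U(T)$ is integrable. Taking expectations at $T$ proves (4.3), with

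$$
\Delta^P(a;u)=\tfrac12\,\mathbb EL(T)\ge0 .
$$

This quantity vanishes exactly when $L$ is a martingale, that is, when $L$ is of class (D). The processes $U$, $\int_0^\cdot\ell\,dr$ and $\langle P\xi,\xi\rangle^+$ are dominated by integrable random variables. The last assertion follows. □

We say that $P$ *calibrates* an admissible pair if

$$
M^P(dt)\binom{\xi}{u}=0\qquad\text{and}\qquad\langle P\xi,\xi\rangle^-\text{ is of class (D)}. \tag{4.6}
$$

By Lemma 4.3, this is equivalent to $J(a;u)=\frac12\langle P(0)a,a\rangle$. A calibrated pair is therefore optimal, and a compensator that calibrates one pair from $a$ calibrates every optimal pair from $a$.

**Theorem 4.4.** *Let $\mathcal X$ be a subspace of $\mathbb R^n$. The LQ problem is well-posed at every $a\in\mathcal X$ if and only if there is a compensator on $\mathcal X$. In that case there is a compensator $\bar P$ such that:*

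*(i) $P(t)\le\bar P(t)$ almost surely, for every $t$ and every compensator $P$ on $\mathcal X$;*

*(ii) $V(a)=\frac12\langle\bar P(0)a,a\rangle$ for $a\in\mathcal X$;*

*(iii) a pair from $a\in\mathcal X$ is optimal if and only if $\bar P$ calibrates it.*

*In particular, the problem is well-posed at a given state $a$ if and only if there is a compensator on $\mathbb Ra$.*

*Proof.* Sufficiency follows from (4.3). Assume that the problem is well-posed on $\mathcal X$.

*Step 1. Regularization.* By Lemma 3.1, $J(0;\cdot)\ge0$. Lemma 3.2 therefore applies with $N+I/j$ in place of $N$ and gives processes $K_j$. They decrease in $j$, almost surely for all $t$, by comparison of the costs and continuity.

For an admissible pair from $a\in\mathcal X$, put

$$
Z_j(t)=\langle K_j(t)x(t),x(t)\rangle+\int_0^t\big(\ell+|u|^2/j\big)\,dr .
$$

This is a continuous submartingale. Indeed, for $r<t$, apply Lemma 3.2 at time $r$ to the control that follows $u$ until $t$ and is optimal for the regularized problem afterwards. Also, $Z_j$ decreases in $j$ and $Z_j(0)\downarrow2V(a)$.

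The processes $\mathbb E[Z_1(T)\mid\mathcal F_t]-Z_j(t)$ form an increasing sequence of nonnegative continuous supermartingales with bounded initial values. By Meyer's theorem [4, Theorem VI.18], the pointwise limit of such a sequence is a supermartingale with almost surely càdlàg paths. It is finite at all times by the maximal inequality. Hence $Z=\lim_jZ_j$ is a finite càdlàg submartingale.

*Step 2. Construction of $\bar P$.* Choose $c$ with $K_1\le cI$. The matrices $\Phi(t)^\top(cI-K_j(t))\Phi(t)$ are nonnegative and increase in $j$. The vectors at which their quadratic forms stay bounded constitute a subspace. By Step 1, outside one null set, this subspace contains $\xi(t)$ for all $t$ and all test data. By Lemma 3.3, it contains $\mathcal R(t)$. Polarization shows that

$$
\bar P(t)=\lim_j\Pi(t)\Phi(t)^\top K_j(t)\Phi(t)\Pi(t)
$$

exists for all $t$. This process satisfies conditions 1 and 2 of Definition 4.1 and assertion (ii). Moreover, $Y^{\bar P}=Z$ for every admissible pair from $\mathcal X$.

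Fix $s\in\mathbb D$. For a test datum with $u=0$ on $(s,T]$, we have $\xi(t)=\xi(s)$ for $t\ge s$. Thus $\langle\bar P(t)\xi(s),\xi(s)\rangle$ is a semimartingale on $[s,T]$. By polarization, so is $\langle\bar P(t)\xi(s),\xi'(s)\rangle$ for any two such data.

These countably many vectors span $\mathcal R(s)$. There is therefore a countable $\mathcal F_s$-measurable partition of $\Omega$ such that, on each of its sets, the columns of $\Pi(s)$ are $\mathcal F_s$-measurable linear combinations of finitely many fixed members of the family. Hence $\bar P_s$ is a semimartingale, and $\bar P\in\Theta(\mathcal X)$.

*Step 3. The matrix inequality.* Since $Y^{\bar P}$ is a submartingale, (4.2) gives $M^{\bar P}[\xi,u]\ge0$ on $E_s$. This holds simultaneously for all test data and all $s\in\mathbb D$, outside one null set.

Fix such a path and write $M^{\bar P}=m(t)\mu(dt)$ on $E_s$, where $\mu$ is the total variation. For $\mu$-almost every $t$, the form $m(t)$ is nonnegative at $(\xi(t),u(t))$ for every test datum. By Lemma 3.3(iii), it is nonnegative on $\mathcal R(t)\times\mathbb R^m$. By construction, $m(t)$ annihilates $\mathcal R(t)^\perp\times\{0\}$. Therefore $M^{\bar P}\ge0$, and $\bar P$ is a compensator. Assertion (iii) now follows from (ii) and (4.3).

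*Step 4. Maximality.* Let $P$ be any compensator on $\mathcal X$. Follow a test datum until time $t$, and continue optimally for the $j$-th regularized problem. The submartingale property in Lemma 4.3 gives

$$
\langle P(t)\xi(t),\xi(t)\rangle\le\langle K_j(t)x(t),x(t)\rangle .
$$

Letting $j\to\infty$ and using the density of these vectors $\xi(t)$ in $\mathcal R(t)$ proves (i).

The final statement follows from Lemma 3.1(ii). □

**Remark 4.5.** For $\mathcal X=\{0\}$, the theorem characterizes convexity of the cost, with no controllability assumption. It also covers bounded inhomogeneous terms in the dynamics and bounded linear terms in the cost: add a constant state coordinate and start from $(a,1)$.

### 4.2. Solvability of the Hamiltonian system

Regard the trajectories of Section 3 as a control system with state $(x,y)$ and control $(u,z)$. Give it the cost

$$
\mathbf J=\frac12\,\mathbb E\Big[\int_0^T|\rho|^2dt+|\eta|^2\Big]. \tag{4.7}
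$$

We call this the *residual problem*. It is an LQ problem with bounded coefficients and nonnegative cost. By Theorem 4.4, it has a maximal compensator $\bar{\mathbf P}$ on $\mathbb R^{2n}$.

For a $2n\times2n$ matrix, the subscript $22$ denotes the lower right $n\times n$ block. Put $\Sigma=\bar{\mathbf P}_{22}(0)\ge0$.

**Theorem 4.6.** *For $a\in\mathbb R^n$, the following statements are equivalent.*

*(a) The Hamiltonian system has a solution with $x(0)=a$.*

*(b) The residual problem has a compensator $\mathbf P$ on $\mathbb R^{2n}$ such that $aa^\top\le\kappa\,\mathbf P_{22}(0)$ for some $\kappa>0$.*

*(c) $a\in\operatorname{Ran}\Sigma$.*

*Under (b), some solution satisfies $\|u\|^2+\mathbb E|x(T)|^2\le\kappa$.*

*Proof.* Consider any trajectory with $(x(0),y(0))=(0,b)$, and a second trajectory with $x'(0)=a$ and $\eta'=0$. Lemma 3.1(i) gives

$$
\langle a,b\rangle+\mathbb E\int_0^T\langle\rho,u'\rangle\,dt-\mathbb E\langle\eta,x'(T)\rangle=\mathbb E\int_0^T\langle\rho',u\rangle\,dt. \tag{4.8}
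$$

Assume (a), and let the second trajectory be a solution, so that $\rho'=0$. Apply the Cauchy–Schwarz inequality and minimize over $(u,z)$. Theorem 4.4(ii) gives

$$
\langle a,b\rangle^2\le\big(\|u'\|^2+\mathbb E|x'(T)|^2\big)\langle\Sigma b,b\rangle .
$$

Thus $a\perp\ker\Sigma$, which is (c). Statement (c) implies (b) with $\mathbf P=\bar{\mathbf P}$.

Assume (b). By Lemma 4.3, every trajectory starting from $(0,b)$ satisfies

$$
\langle a,b\rangle^2\le\kappa\big(\|\rho\|^2+\mathbb E|\eta|^2\big).
$$

Hence $(\rho,\eta)\mapsto\langle a,b\rangle$ is a well-defined linear functional of norm at most $\sqrt\kappa$ on a subspace of $\mathcal U\times L^2(\mathcal F_T;\mathbb R^n)$. By the Riesz theorem, there is $(u',\chi)$ with $\|u'\|^2+\mathbb E|\chi|^2\le\kappa$ such that, for all these trajectories,

$$
\langle a,b\rangle=\mathbb E\langle\eta,\chi\rangle-\mathbb E\int_0^T\langle\rho,u'\rangle\,dt .
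$$

Take the trajectory with this control $u'$, with $x'(0)=a$ and with $\eta'=0$. Then (4.8) becomes

$$
\mathbb E\langle\eta,\chi-x'(T)\rangle=\mathbb E\int_0^T\langle\rho',u\rangle\,dt .
$$

Since $u$ and $\eta$ can be prescribed independently, $\rho'=0$ and $\chi=x'(T)$. This proves (a) and the bound. □

We can now state the necessary and sufficient form of [15, Theorem 4.8].

**Theorem 4.7.** *The LQ problem has an optimal pair from $a$ if and only if both of the following conditions hold.*

*(C1) The LQ problem has a compensator $P$ on some subspace of $\mathbb R^n$.*

*(C2) The residual problem has a compensator $\mathbf P$ on $\mathbb R^{2n}$ with $aa^\top\le\kappa\,\mathbf P_{22}(0)$ for some $\kappa>0$.*

*In that case the optimal pairs are exactly the $(x,u)$-components of the solutions of the Hamiltonian system. The solution and the optimal pair are unique if and only if, for one (equivalently, every) $P$ as in (C1):*

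*(C3) The zero pair is the only pair from $0$ that satisfies (4.6).*

*Proof.* Every subspace contains $0$. By Theorem 4.4 and Lemma 3.1(ii), condition (C1) is therefore equivalent to $J(0;\cdot)\ge0$. By Theorem 4.6, condition (C2) is equivalent to solvability of the Hamiltonian system. Lemma 3.1(iii) proves the assertions on existence.

By (4.3), a pair from $0$ has zero cost exactly when it satisfies (4.6). Lemma 3.1(iii) thus shows that (C3) is equivalent to uniqueness of the optimal pair. The pair determines $(y,z)$ through the backward equation. □

**Remark 4.8.** Condition (C3) holds if $N^P>0$ almost everywhere and $F=(N^P)^{-1}(S^P)^\top$ has almost surely square-integrable paths. Indeed, (4.6) gives $u=-F\xi$, and the resulting linear equation with $\xi(0)=0$ has only the zero solution.

Since (C1)–(C3) are necessary for unique solvability, they follow from the hypothesis of [15] and from uniform convexity. Example 4.12 shows that they are strictly weaker, even when required for every $a$.

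### 4.3. The relation between compensators and equivalent cost functionals

If $\Delta^P(a;\cdot)=0$, then $J^P$ is equivalent to $J$. We now determine when this can be achieved. Fix $a$ and omit it from the notation for the costs.

**Definition 4.9.** A sequence $(u_k)\subset\mathcal U$ is a *rare modification* of $u$ if there are stopping times $\tau_k\le T$ such that $u_k=u$ on $[0,\tau_k]$ and $\mathbb P(\tau_k<T)\to0$. A functional $\tilde J$ has the *Fatou property* if

$$
\tilde J(u)\le\liminf_k\tilde J(u_k)
$$

for every $u$ and every rare modification of $u$.

Call $\tilde J$ a *nonnegative pathwise cost* if $\tilde J(u)=\mathbb E\Psi(u)$, where the random variables $\Psi(u)$ are nonnegative and $\Psi(u)=\Psi(u')$ almost surely on the event where the two admissible pairs have the same paths. This class contains every LQ cost with nonnegative weights, including the functionals $J^P$. It also contains nonquadratic costs.

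**Theorem 4.10.** *The following statements are equivalent.*

*(a) $J$ is equivalent to a nonnegative pathwise cost.*

*(b) $J$ has the Fatou property.*

*(c) The problem is well-posed at $a$, and the maximal compensator $\bar P$ on $\mathbb Ra$ satisfies $J=V(a)+J^{\bar P}$.*

*Moreover, whenever the problem is well-posed at $a$,*

$$
V(a)+J^{\bar P}(u)=\min\Big\{\liminf_kJ(u_k):(u_k)\text{ is a rare modification of }u\Big\}. \tag{4.9}
$$

*Proof.* Every nonnegative pathwise cost has the Fatou property, because

$$
\tilde J(u_k)\ge\mathbb E\big[\Psi(u)1_{\{\tau_k=T\}}\big]\longrightarrow\tilde J(u).
$$

We first prove (4.9). The inequality $J\ge V(a)+J^{\bar P}$ and the Fatou property of $J^{\bar P}$ show that every lower limit in (4.9) is at least the left-hand side.

For the converse, use the decomposition (4.5) of $Y^{\bar P}$ and put $\tau_k=\inf\{t:|L(t)|\ge k\}\wedge T$. Then $\mathbb P(\tau_k<T)\to0$ and

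$$
\mathbb EY^{\bar P}(\tau_k)=2V(a)+\mathbb EU(\tau_k)\le2V(a)+2J^{\bar P}(u).
$$

Let $u_{k,j}$ follow $u$ until $\tau_k$ and be optimal for the $j$-th regularized problem afterwards. In the notation of the proof of Theorem 4.4,

$$
2J(u_{k,j})\le\mathbb EZ_j(\tau_k),\qquad \mathbb EZ_j(\tau_k)\downarrow\mathbb EY^{\bar P}(\tau_k)\quad(j\to\infty).
$$

For a suitable $j=j(k)$, we obtain $J(u_{k,j(k)})\le V(a)+J^{\bar P}(u)+1/k$. This proves (4.9).

(a) ⇒ (b). Suppose that $\liminf_k J(u_k)<J(u)$ for a rare modification. After passing to a subsequence, there is $\gamma$ with $J(u_k)<\gamma<J(u)$ for all $k$. By continuity, some control $u'$ on the segment from $u_1$ to $u$ has $J(u')=\gamma$. The equivalent cost then satisfies $\tilde J(u_k)<\tilde J(u')<\tilde J(u)$. This contradicts its Fatou property.

(b) ⇒ (c). Suppose that $V(a)=-\infty$. For each $k$, choose $v$ with $J(v)<J(0)-k$, where $J(0)$ is the cost of the zero control from $a$. By continuity, we may assume that $v=0$ on $[0,t]$ for some $t\in(0,T)$. Partition $\Omega$ into events $\Omega_1,\dots,\Omega_k\in\mathcal F_t$ of probability $1/k$.

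The pair generated by $v1_{\Omega_i}$ agrees with that of $v$ on $\Omega_i$, and with that of the zero control elsewhere. Hence

$$
\sum_{i=1}^k\big(J(v1_{\Omega_i})-J(0)\big)=J(v)-J(0)<-k .
$$

One of these controls, denoted by $u_k$, has $J(u_k)<J(0)-1$. The sequence $(u_k)$ is a rare modification of zero, contrary to (b). Thus the problem is well-posed at $a$. Now (b) and (4.9) give $J\le V(a)+J^{\bar P}$, and (4.3) gives the reverse inequality.

(c) ⇒ (a). Take $\tilde J=J^{\bar P}$. □

**Remark 4.11.** Under uniform convexity, or under the lower bound assumed in [16], the processes $K_j$ satisfy $K_j\ge-c_0I$ for one constant $c_0$. Then $\langle\bar P\xi,\xi\rangle\ge-c_0|x|^2$. By Lemma 4.3, $\Delta^{\bar P}=0$, so the Fatou property holds. This explains why the extra term in (4.3) does not appear in those settings.

**Example 4.12.** Let $T=2$ and $n=m=1$. Put $\beta=1$ on $[0,1]$. On $[1,2)$, let $\beta$ be the process

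$$
1+\int_1^t(2-r)^{-1/2}\,dW(r),
$$

stopped on reaching zero. Its unstopped quadratic variation tends to infinity as $t\uparrow2$, so zero is reached before time $2$ almost surely. With $\beta(2)=0$, we obtain a nonnegative continuous local martingale on $[0,2]$. It is a square-integrable martingale on $[0,t]$ for every $t<2$.

Take $A=C=D=Q=0$, $B=1/(1+\beta)$, and

$$
\ell=2\beta Bxu+\big(2x+(1-t)u\big)^21_{[0,1]}(t)+(2-t)B^2u^2\,1_{(1,2]}(t).
$$

All coefficients are bounded. The process $P=-\beta$ is a compensator on $\mathbb R$, because $P\le0$, $P(2)=0$, and

$$
M^P[x,u]=\Big[\big(2x+(1-t)u\big)^21_{[0,1]}+(2-t)B^2u^2\,1_{(1,2]}\Big]dt .
$$

On $[0,1]$ the state equation is $\dot x=u/2$. The first condition in (4.6) therefore has exactly one admissible solution from $a$:

$$
\bar x(t)=a(1-t)^+,\qquad \bar u=-2a\,1_{[0,1]} .
$$

The second condition holds because $\beta\bar x^2$ is bounded. Thus, for every $a$, this is the unique optimal pair, $V(a)=-a^2/2$, and the Hamiltonian system has a unique solution.

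Now let $a\ne0$ and $k\ge2$. Put $t_k=2-1/k$ and $\Omega_k=\{\beta(t_k)>0\}$, so that $\mathbb P(\Omega_k)\to0$. The admissible controls

$$
u_k=-2ka(1+\beta)\,1_{\Omega_k}1_{(t_k,\,t_k+1/(2k)]}
$$

form a rare modification of zero. On $\Omega_k$ they move the state linearly from $a$ to $0$.

We have $2\beta Bxu=\beta\,\frac{d}{dt}x^2$ and $\mathbb E[\beta(t)1_{\Omega_k}]=1$ for $t_k\le t<2$. The first term of $\ell$ therefore contributes $-a^2$ to $2J$. Consequently,

$$
2J(a;u_k)\le3a^2+2a^2\,\mathbb P(\Omega_k),\qquad 2J(a;0)=4a^2 .
$$

The Fatou property fails. By Theorem 4.10, no cost with nonnegative weights is equivalent to $J(a;\cdot)$. By Remark 4.11, the problem satisfies neither uniform convexity nor the hypothesis of [16].

**Example 4.13.** The classical Wirtinger inequality shows why the subspaces $\mathcal R(s)$ are needed. Let $T=\pi/2$, $dx=u\,dt$, $\ell=u^2-x^2$ and $Q=0$. For $\mathcal X=\{0\}$, we have $\Pi(0)=0$ and $\Pi(t)=1$ for $t>0$. The function

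$$
P(0)=0,\qquad P(t)=-\cot t\quad(t>0)
$$

is a compensator on $\{0\}$, with $M^P[x,u]=(u-x\cot t)^2dt$. Thus the problem is well-posed at $0$. On the other hand, the control $u=\lambda\cos t$ gives $2J(a;u)=-\pi a^2/2-2a\lambda$. The problem is therefore not well-posed at any $a\ne0$, and there is no compensator on $\mathbb R$.

## 5. Conclusion

For bounded random coefficients in a one-dimensional Brownian filtration, the enlarged method characterizes well-posedness, solvability and unique solvability at each initial state. Its compensators live on the reachable subspaces, may be unbounded below, and in general give a minorant of the cost. A nonnegative equivalent cost exists exactly when the original cost has the Fatou property.

The criteria for well-posedness and existence are feasibility problems for matrix-valued processes, and any feasible process certifies the corresponding property. They are not finite-dimensional tests. The uniqueness criterion (C3) is a condition on homogeneous pairs, and we have not reduced it to a matrix inequality in general.
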